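# Exact Backward Passes for Analytic Dynamic Games: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In optimal control, the first-order conditions along a trajectory can be written with a costate whose dimension does not depend on the horizon. Trajectory methods for dynamic games, such as differential dynamic programming (DDP), also use recursions of bounded size, but in general they only approximate feedback Nash equilibria. This paper studies when an exact recursion of bounded size exists. We consider discrete-time general-sum games with at least two players, analytic time-invariant dynamics, and stage costs drawn from a finite-dimensional space of analytic functions. We assume a steady state at which the linearization is controllable, the costs can realize any input gradient and Hessian, and some cost gives an invertible closed loop. Then exactly one of two cases occurs. In the first, a local change of coordinates produces linear-state games, or linear-quadratic games with additional quadratically driven states. In those coordinates the DDP backward pass is exact near the steady state. In the second, along generic trajectories, every exact costate that depends continuously on the costs has a mid-horizon dimension that grows at least linearly with the horizon, even on an arbitrarily small open set of games. Up to a constant factor, nothing is then better than storing all future costs.

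## I. INTRODUCTION

In a dynamic game, several agents steer one system toward different goals. When they observe the state, the usual solution concept is the feedback Nash equilibrium. It is defined by a Bellman recursion on functions of the state, which is impractical in high dimensions. A single agent can avoid this recursion, because the maximum principle summarizes the whole future by one costate vector. It is natural to ask whether feedback equilibria have a summary of this kind.

Di and Lamperski [1] extended DDP to games by passing one quadratic model per player backward in time. Their recursion ignores the curvature of the other players' policies, and so it is not exact in general. One might hope to repair it with higher-order models, other basis functions, or extra multipliers.

This paper shows that, for analytic games satisfying the controllability, richness and invertibility assumptions of Section II, the only repair of bounded size is a change of coordinates. Either DDP is already exact near the steady state in suitable coordinates, or every exact method with continuous costates needs, along generic trajectories, a number of variables per stage proportional to the horizon. We also identify the games in the first case. They form two families. One is the classical family of linear-state games. The other is modeled on the auxiliary game that [1] introduced to represent a Newton step.

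The proof uses the fact that each player's value depends to first order on the other players' policies. Each stage therefore applies a differential operator to the future values, and a long horizon applies a large family of such operators. We show that a square-root singularity of a stage equilibrium then carries an unbounded amount of information. A bounded costate rules out these singularities, and their absence forces the normal forms.

### A. Related Work

Starr and Ho [2] observed that the costate equations of a feedback equilibrium contain derivatives of the other players' policies; see also [3]. The methods of [1], [4], [5] work with affine policies. The closest work is that of Laine et al. [6]. They show that their exact necessary conditions involve derivatives whose order grows with the horizon, and they introduce quasi-Nash equilibria to avoid them. The same difficulty arises for feedback Stackelberg equilibria [7] and for time-consistent policies [8]. These observations concern particular systems of equations and do not give lower bounds. For example, a linear-quadratic game in curved coordinates has policy derivatives of every order, yet it has a costate of bounded dimension.

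Linear-quadratic and linear-state games are the standard tractable classes [9], [10], [11], and [12] unifies several exactly solvable single-agent problems. These works give sufficient conditions for tractability, while Theorem 1 also gives a converse.

Bounding the size of a message by the rank of a mixed Hessian is due to Abelson [13], with counterparts in mechanism design [14], [15]. Lemma 2 is a version of that argument. Detecting solvability through movable branch points is the idea of the classical Painlevé test. The first step in the proof of Lemma 6 is related to local characterizations of the Veronese embedding [16].

### B. Paper Outline

Section II defines the games and their costates. Section III recalls the DDP backward pass and describes two families on which it is exact. Section IV states the main theorem and derives it from a sequence of lemmas. Section V treats an example and Section VI concludes. The longer proofs are in the appendix.

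## II. DYNAMIC GAMES AND THE COSTATE PROBLEM

There are $N\ge2$ players. The state lies in $X\subset\mathbb R^{n_x}$, and the input of player $n$ lies in $U_n\subset\mathbb R^{m_n}$, where $m_n\ge1$. These sets are open, connected and contain the origin. The joint input $u_{:,k}$ lies in $U=\prod_nU_n\subset\mathbb R^m$. A vector $\xi\in\mathbb R^m$ is split by player into blocks $\xi_n$.

Fix a real analytic map $f:X\times U\to X$ and a finite-dimensional vector space $\mathcal C$ of real analytic functions on $X\times U$. Thus each cost is a weighted sum of finitely many features.

**Problem 1 (Dynamic game).** *A game of horizon $T$ is a choice $\theta=(c_{n,k})$ of costs in $\mathcal C$. Using state feedback, player $n$ minimizes*
$$\sum_{k=0}^Tc_{n,k}(x_k,u_{:,k})\qquad\text{subject to}\qquad x_{k+1}=f(x_k,u_{:,k}).$$

Let $\bar z$ be a trajectory of $f$, with points $\bar z_k=(\bar x_k,\bar u_{:,k})$. Starting from $V_{n,T+1}=0$, set
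$$Q_{n,k}=c_{n,k}+V_{n,k+1}\circ f,\qquad \mathcal N_k=(\nabla_{u_n}Q_{n,k})_{n=1}^N,\qquad F_k=\partial_u\mathcal N_k. \tag{1}$$
Suppose that $\mathcal N_k(\bar z_k)=0$ and that $F_k(\bar z_k)$ is invertible. Then $\mathcal N_k=0$ defines a policy $\pi_k$ near $\bar x_k$, and we set $V_{n,k}(x)=Q_{n,k}(x,\pi_k(x))$. Each Taylor coefficient of $V_{n,k}$ is a polynomial in $1/\det F_k(\bar z_k)$ and the Taylor coefficients of $Q_{1,k},\dots,Q_{N,k}$.

If this construction succeeds at every stage, the game is *stationary* along $\bar z$. If the diagonal blocks of every $F_k(\bar z_k)$ are also positive definite, the policies form a *regular local feedback Nash equilibrium*. Let $\mathcal E(\bar z)$ be the set of games that have such an equilibrium along $\bar z$.

A property holds for *generic* trajectories if it holds outside the zero set of a nonzero analytic function of $(x_0,u_{:,0},\dots,u_{:,T})$.

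Fix a time $1\le\tau\le T$. The *splice* of two games takes the costs at stages $k<\tau$ from the first and the remaining costs from the second.

**Problem 2 (Exact costate).** *Find a nonempty relatively open set $\mathcal O\subset\mathcal E(\bar z)$ and a continuous map $\sigma:\mathcal O\to\mathbb R^d$ such that, whenever $\sigma(\theta)=\sigma(\theta')$, the splice of $\theta$ and $\theta'$ is stationary along $\bar z$.*

We call $\sigma$ a *costate* and write $d_\tau(\bar z)$ for the least possible $d$.

This definition covers a wide range of methods. Consider any system of conditions
$$E_k(\sigma_k,\sigma_{k+1},\bar z_k,c_{1,k},\dots,c_{N,k})=0,\qquad k=0,\dots,T,$$
with unknowns $\sigma_k\in\mathbb R^d$. The $E_k$ are arbitrary and may use derivatives of any order. Suppose that solvability implies stationarity, and that on some $\mathcal O$ there is a solution depending continuously on the game. Two solutions that agree at time $\tau$ can be joined, so $\sigma_\tau$ is a costate. Exact backward passes, two-point boundary value problems and stagewise KKT systems all have this form. Likewise, if $d$ continuous parameters determine the value functions at time $\tau$, they form a costate.

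Let $A=f_x(0,0)$ and $B=f_u(0,0)$. We assume the following.

- **A1 (Controllability).** $f(0,0)=0$ and $(A,B)$ is controllable.
- **A2 (Richness).** The map $c\mapsto(c_u,c_{uu})$ at the origin takes $\mathcal C$ onto $\mathbb R^m\times\mathrm{Sym}_m$.
- **A3 (Invertibility).** For some $c^\circ\in\mathcal C$, at the origin, $c^\circ_u=0$ and both $c^\circ_{uu}$ and $A-B(c^\circ_{uu})^{-1}c^\circ_{ux}$ are invertible.

For instance, A2 and A3 hold if $A$ is invertible and $\mathcal C$ contains the polynomials in $u$ of degree at most two. However, $\mathcal C$ need not contain any polynomial.

Fix a subspace $\mathcal C^1\subset\mathcal C$ on which the map in A2 is bijective. A trajectory is *admissible* if the corresponding map is bijective on $\mathcal C^1$ at every $\bar z_k$. Generic trajectories and trajectories near the origin are admissible. Along an admissible trajectory, the input gradient and Hessian of each $Q_{n,k}$ can be prescribed by the choice of $c_{n,k}$. In particular, $\mathcal E(\bar z)$ is nonempty.

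## III. DIFFERENTIAL DYNAMIC PROGRAMMING AND ITS EXACT CASES

### A. The Backward Pass

The backward pass of [1] starts from $\tilde V_{n,T+1}=0$. At stage $k$ it forms the second-order Taylor polynomial $\tilde Q_{n,k}$ of $c_{n,k}+\tilde V_{n,k+1}\circ f$ at $\bar z_k$. The first-order conditions of this quadratic game are linear, with matrix $\tilde F_k$. Their solution $\delta u=\tilde K_k\delta x+\tilde s_k$ is substituted into $\tilde Q_{n,k}$ to give $\tilde V_{n,k}$.

We call the pass *exact* along $\bar z$ if a game is stationary precisely when every $\tilde F_k$ is invertible and every $\tilde s_k$ is zero.

*Remark 1.* The convergence theorem of [1] is stated for open-loop equilibria. On a linear-quadratic game, however, the pass is the coupled Riccati recursion for the feedback equilibrium, which generally differs from the open-loop one [3]. We therefore compare the pass with feedback equilibria, and we do not use that theorem.

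### B. Two Normal Forms

A *change of coordinates* consists of analytic state coordinates near the origin and analytic inputs $v_n=v_n(x,u_n)$ with $\partial v_n/\partial u_n$ invertible, all vanishing at the origin. Each player only relabels its own actions, so feedback equilibria are unaffected. Below, $y$ is a possibly empty subvector of the state coordinates, and $y^+=y\circ f$.

The pair $(f,\mathcal C)$ is **linear-state** if, in some coordinates near the origin,
$$y^+=\bar Ay+w(y)\,q(v),\qquad c=a_c(y)+w(y)\,q_c(v)\quad\text{for all }c\in\mathcal C. \tag{2}$$
Here $w$ and $a_c$ are affine, $w(0)=1$, and $q,q_c$ are arbitrary analytic functions. The fish war of [9] takes this form when the state is the logarithm of the stock and the inputs are the harvested fractions.

The pair is **lifted linear-quadratic** if, in some coordinates near the origin, there is a vector $\Delta(x)$ of analytic functions with
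$$y^+=\bar Ay+\bar Bv,\qquad \Delta^+=\bar D\Delta+R(y,v),\qquad c=M_c\Delta+q_c(y,v)\quad\text{for all }c\in\mathcal C. \tag{3}$$
Here the matrices are constant, and $R,q_c$ are polynomials of degree at most two. The game in Lemma 4 of [1] has this structure at each stage, with $y=\delta x$ and $\Delta=\Delta x$.

**Lemma 1.** *Suppose (2) or (3) holds. There is a neighborhood $Z$ of the origin, independent of $T$, such that the backward pass in these coordinates is exact along every trajectory in $Z$. The gradients and Hessians of the $\tilde V_{n,\tau}$ form a costate on all of $\mathcal E(\bar z)$.*

*Proof.* Take $Z$ so small that the normal form holds there, with $w>0$ in case (2). In case (2), backward induction shows that the values are affine in $y$ and the policies are constant. In case (3), each value is linear in $\Delta$ plus quadratic in $y$, and the policies are affine in $y$. In both cases the policies are affine in the state coordinates.

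Suppose $\tilde V_{n,k+1}$ is the second-order Taylor polynomial of $V_{n,k+1}$. Then $\tilde Q_{n,k}$ is that of $Q_{n,k}$. Hence $\tilde F_k=F_k(\bar z_k)$, and when this matrix is invertible, $\tilde s_k=0$ is equivalent to $\mathcal N_k(\bar z_k)=0$. In that case $\tilde K_k=D\pi_k$. Since $\pi_k$ is affine, $\tilde V_{n,k}$ is the second-order Taylor polynomial of $V_{n,k}$. Induction gives exactness. The steps $\tilde s_k$ and matrices $\tilde F_k$ for $k<\tau$ depend on later costs only through the stated gradients and Hessians, so these form a costate. ∎

## IV. THE DICHOTOMY

The main result says that Lemma 1 describes the only cases with a bounded costate.

**Theorem 1.** *Let $N\ge2$, let $f$ and $\mathcal C$ be analytic as in Section II, and assume A1–A3. Exactly one of the following holds.*

*(a) The pair $(f,\mathcal C)$ is linear-state or lifted linear-quadratic. In the corresponding coordinates, along all trajectories in a fixed neighborhood of the origin, the DDP backward pass is exact and gives a costate of dimension $Nn_x(n_x+3)/2$.*

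*(b) There is a constant $C$ such that, for all $1\le\tau\le T$ and generic trajectories $\bar z$,*
$$\frac{\min(\tau,T-\tau)}{n_x}-C\;\le\;d_\tau(\bar z)\;\le\;N\dim\mathcal C\cdot\min(\tau,T+1-\tau). \tag{4}$$

The trajectories in (b) need not be near the origin. The lower bound applies on every nonempty open subset of $\mathcal E(\bar z)$, however well conditioned its games are. The hypothesis $N\ge2$ is essential, since for one player $\nabla V_\tau(\bar x_\tau)$ is a costate for every $f$ and $\mathcal C$.

The following consequence, proved in Appendix D, needs neither A2 nor A3.

**Corollary 1.** *Let $N\ge2$, and let $f$ be analytic, satisfy A1, and not be affine. Fix any analytic stage costs $b_1,\dots,b_N$. Pose Problem 2 for the games with costs $b_n+c_{n,k}$, where the $c_{n,k}$ are polynomials in $(x,u)$ of degree at most two. Then the lower bound in (4) holds, for some $C$, along generic trajectories.*

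Subsection IV-A reduces the lower bound to the rank of a matrix. Subsection IV-B shows that a fold makes this rank large. Subsection IV-C describes the games without folds, and Subsection IV-D combines these results.

### A. A Rank Bound

For each $n$, write $\mathcal C=\mathcal C_n^{\rm b}\oplus\mathcal C_n^{\rm f}$, where $c\mapsto c_{u_n}(0,0)$ maps $\mathcal C_n^{\rm b}$ bijectively onto $\mathbb R^{m_n}$. This splits $c_{n,k}$ into a *bound* part and a *free* part. Consider trajectories along which bijectivity persists. They include generic trajectories and those near the origin.

The equations $\mathcal N_k(\bar z_k)=0$ determine the bound parts from the free parts, backward in time. Let $\alpha^-$ and $\alpha^+$ collect the free parts for $k<\tau$ and $k\ge\tau$. Write $G(\alpha^-,\alpha^+)$ for the resulting bound parts for $k<\tau$. By (1), the entries of $G$ are quotients of functions that are polynomial in $\alpha^\pm$ and analytic in the trajectory. The denominators do not vanish at stationary games.

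**Lemma 2.** *Suppose that, for some linear functional $\chi$, the matrix $\partial^2(\chi G)/\partial\alpha^-\partial\alpha^+$ has rank at least $r$ at one stationary game along one such trajectory. Then $d_\tau(\bar z)\ge r$ for generic $\bar z$.*

*Proof.* Some $r\times r$ minor has a nonzero numerator. For generic $\bar z$ this minor is a nonzero rational function of $\alpha^\pm$. The set $\mathcal E(\bar z)$ is a graph over an open set of free parts, so the minor is nonzero at some game in any given $\mathcal O$.

Through that game, choose affine maps $\alpha^\pm(s)$, $s\in\mathbb R^r$, such that $\Psi(s,s')=\chi G(\alpha^-(s),\alpha^+(s'))$ has mixed Hessian $I$ at the origin. Integrating the mixed Hessian gives, for small $s\ne s'$,
$$\Psi(s,s)-\Psi(s,s')-\Psi(s',s)+\Psi(s',s')>0. \tag{5}$$
Let $\theta(s)\in\mathcal O$ have free parts $\alpha^\pm(s)$. If $\sigma(\theta(s))=\sigma(\theta(s'))$, then both splices are stationary. This gives $\Psi(s,s)=\Psi(s,s')$ and $\Psi(s',s')=\Psi(s',s)$, so $s=s'$ by (5). Thus $\sigma\circ\theta$ is a continuous injection of an $r$-dimensional ball into $\mathbb R^d$. Invariance of domain gives $d\ge r$. ∎

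The game in the hypothesis need not lie in $\mathcal E(\bar z)$. This allows us to compute the rank near a singularity.

### B. Folds

A *degenerate stage of depth $j$* consists of the following data:

- an admissible trajectory $\bar z_0,\dots,\bar z_j$;
- a game on stages $1,\dots,j$ that is stationary along it, with values $V_n$ at stage $1$ (we set $V_n=0$ if $j=0$);
- costs $c_n\in\mathcal C$ and a vector $\xi\ne0$ such that the functions $Q_n=c_n+V_n\circ f$ satisfy $\mathcal N=0$, $F=F^\top$ and $F\xi=0$ at $\bar z_0$.

At $\bar z_0$ define
$$\ell=(\partial_x\mathcal N)^\top\xi,\qquad \kappa=\xi^\top\partial_u^2\mathcal N(\xi,\xi),\qquad e_n=\nabla_uQ_n\cdot\xi.$$
The stage is a *fold* if $F$ has rank $m-1$ and $\ell,\kappa,e_1,\dots,e_N$ are all nonzero. Two conditions exclude folds.

- $(\mathrm I_j)$: $\ell=0$ at every degenerate stage of depth $j$.
- $(\mathrm{II}_j)$: $\kappa=0$ at every degenerate stage of depth $j$.

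A change of inputs multiplies $\mathcal N$ by an invertible block diagonal matrix and changes $F$ by a congruence. Since $\mathcal N=0$, $F\xi=0$ and $\xi^\top F=0$, the chain rule shows that both conditions are independent of coordinates.

**Lemma 3.** *If $(\mathrm I_j)$ and $(\mathrm{II}_j)$ both fail, there are folds of depth $j$ along trajectories arbitrarily near the origin. If this happens for no $j$, then either $(\mathrm I_j)$ holds for all $j$ or $(\mathrm{II}_j)$ holds for all $j$.*

*Proof.* Parametrize each cost by its component in a fixed complement of $\mathcal C^1$, together with the input gradient and Hessian of the corresponding $Q$ function. Stationarity sets each player's own block of the gradient to zero. At the degenerate stage write $F=\Pi S\Pi$, where $\Pi=|\xi|^2I-\xi\xi^\top$ and $S$ is an arbitrary symmetric matrix. Then $\ell$, $\kappa$, the $e_n$ and the minors of $F$ are quotients of functions that are polynomial in these parameters and analytic in the trajectory.

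No $e_n$ vanishes identically, and $F$ generically has rank $m-1$. If both conditions fail, then $\ell$ and $\kappa$ do not vanish identically either. So the folds are dense in the parameter set.

Next, multiply the last-stage parameters of a degenerate stage of depth $j+1$ by $\mu$, and let $\mu\to0$. The last-stage values tend to zero, so $\ell$ and $\kappa$ tend to their values at depth $j$. This covers all trajectories near the origin, which suffices by analyticity. Thus $(\mathrm I_{j+1})$ implies $(\mathrm I_j)$, and $(\mathrm{II}_{j+1})$ implies $(\mathrm{II}_j)$. If one of the two conditions holds for each $j$, then one holds for infinitely many $j$, and hence for all $j$. ∎

The next lemma is the main step in the lower bound. It is proved in Appendix A.

**Lemma 4.** *Suppose there are folds of depth $j$ arbitrarily near the origin. Let*
$$r=\lfloor\min(\tau,T-j-\tau)/n_x\rfloor-1.$$
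*If $r>Nn_x$, then the hypothesis of Lemma 2 holds with rank $r-Nn_x$.*

### C. Rigidity Lemmas

The following lemmas are proved in Appendices B and C.

**Lemma 5.** *If $(\mathrm I_j)$ holds for all $j$, then $(f,\mathcal C)$ is linear-state.*

**Lemma 6.** *If $(\mathrm{II}_j)$ holds for all $j$, then $(f,\mathcal C)$ is lifted linear-quadratic or linear-state.*

### D. Proof of Theorem 1

The list of all costs before time $\tau$ is a costate, and so is the list of all remaining costs. This gives the upper bound in (4).

If $(\mathrm I_j)$ and $(\mathrm{II}_j)$ both fail for some $j$, then Lemmas 2, 3 and 4 give (b) with $C=j/n_x+Nn_x+2$. Otherwise, Lemmas 3, 5 and 6 give a normal form, and Lemma 1 gives (a). The two cases exclude each other, because for every $T$ there are generic trajectories in $Z$. ∎

## V. EXAMPLE

Consider the owner–dog game of [1]. The state is $(x^o,x^d)$, and each coordinate evolves by $x^+=x+\tanh u$ under the input of its own player. Let $\mathcal C$ be spanned by the polynomials in $u$ of degree at most two and the three state costs used there:
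$$\operatorname{sigmoid}\big((x^o-1)^2\big),\qquad (x^d-2)^2,\qquad \tanh^2(x^o-x^d).$$
Here $A=B=I$, so A1–A3 hold.

Give both players the final cost $(x^d-2)^2+|u|^2$. Their common value satisfies $V\circ f=(x^d+\tanh u^d-2)^2$. At the preceding stage, use a polynomial in $u$ to cancel the input gradient and Hessian at the origin. This is a degenerate stage of depth one. Taking $\xi$ to be the dog's input direction gives $\ell=(0,2)^\top$ and $\kappa=8$.

Thus $(\mathrm I_1)$ and $(\mathrm{II}_1)$ both fail, and along generic trajectories
$$d_\tau(\bar z)\ge\lfloor\min(\tau,T-1-\tau)/2\rfloor-5.$$
The gradients and Hessians carried by DDP consist of $10$ numbers at every horizon. For $T=1001$, an exact costate at time $500$ needs at least $245$.

## VI. CONCLUSION

For analytic games satisfying A1–A3, feedback Nash equilibria have a bounded exact costate near the steady state only in the linear-state and lifted linear-quadratic cases. In those cases the DDP backward pass supplies one. In all other cases the required mid-horizon dimension is linear in the horizon along generic trajectories, so there is no intermediate rate.

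The lower bound concerns exact conditions on open sets of general-sum games. It does not restrict approximate methods, or methods confined to special subfamilies such as zero-sum games and teams. Without A2, further solvable examples arise as products of the two normal forms, and we have not classified that setting. Continuous-time and stochastic games are also left open.

## APPENDIX: PROOFS OF LEMMAS

We begin with three results that are used in both rigidity proofs.

**Lemma 7.** *Let $Q\mapsto(g_Q,H_Q)$ be a linear map of a vector space onto $\mathbb R^m\times\mathrm{Sym}_m$. Let $\Theta_Q(\xi)$ be a homogeneous polynomial of degree $s\ge1$ in $\xi$ that depends linearly on $Q$.*

*(i) Suppose $\Theta_Q(\xi)=0$ whenever $g_Q=0$ and $H_Q\xi=0$. Then there are unique vector-valued homogeneous polynomials $\Gamma$ and $M$, of degrees $s-1$ and $s$, with*
$$\Theta_Q(\xi)=\xi^\top H_Q\Gamma(\xi)+g_Q\cdot M(\xi).$$

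*(ii) Suppose also, for each $n$, that $\Theta_Q$ is independent of $\xi_n$ whenever block $n$ of $g_Q$ and block row $n$ of $H_Q$ vanish. Then the blocks $\Gamma_n$ and $M_n$ depend only on $\xi_n$.*

*Proof.* The hypothesis shows that $\Theta_Q$ is a linear function of $(g_Q,H_Q)$. Its part in $g_Q$ defines $M$. Now take $g_Q=0$ and $H_Q=aa^\top$. The resulting polynomial in $(a,\xi)$ vanishes where $a\cdot\xi=0$. An irreducible real polynomial that changes sign divides every polynomial vanishing on its real zeros [17, Thm. 4.5.1]. Since $m\ge2$, this applies to $a\cdot\xi$. Hence $\Theta_Q=(a\cdot\xi)(a\cdot\Gamma(\xi))$ for a unique $\Gamma$. The matrices $aa^\top$ span $\mathrm{Sym}_m$, which proves (i).

For (ii), take $a$ supported in block $n$. The pairs $(a,0)$ and $(0,aa^\top)$ show that $a\cdot M(\xi)$ and $(a\cdot\xi)(a\cdot\Gamma(\xi))$ are independent of the other blocks. ∎

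By uniqueness, $\Gamma$ and $M$ depend analytically on a base point if the data do.

From now on, a *germ* is an analytic germ at the origin, and a limit of germs means convergence of each Taylor coefficient. A *value tuple* is either zero or the tuple of germs $(V_{n,0})_n$ of a game, of any horizon, that is stationary along an admissible trajectory with $\bar x_0=0$. If all players have the same costs, the common germ is a *team value*. Closed-loop trajectories from nearby states remain admissible and stationary. So conditions $(\mathrm I_j)$ and $(\mathrm{II}_j)$, when assumed for all $j$, apply to $c_n+V_n\circ f$ at every point near the origin.

Let $\pi^\circ(x)$ solve $c^\circ_u=0$. By A3, $\Phi(x)=f(x,\pi^\circ(x))$ is a local diffeomorphism. Put $f_i=\Phi^i\circ f$ for $i\ge0$.

**Lemma 8.** *Let $\mathcal R$ be a linear space of tuples of germs that is closed under limits. If $(V_n\circ f)_n\in\mathcal R$ for every value tuple, then $(V_n\circ f_i)_n\in\mathcal R$ for every value tuple and every $i$. The same holds for team values.*

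*Proof.* For small $\mu$, the stage game with functions $c^\circ+\mu V_n\circ f$ produces a value tuple. Its derivative at $\mu=0$ is $(V_n\circ\Phi)_n$, because $c^\circ_u$ vanishes along $\pi^\circ$. So the closed linear span of the value tuples is invariant under composition with $\Phi$. The argument preserves team values. ∎

Suppose the inputs $v$ are chosen so that $\pi^\circ=0$. Then $f(x,0)=\Phi(x)$. Through a point $x'$ near the origin pass the curves
$$s\mapsto f_i\big(\Phi^{-i-1}(x'),\,se\big),\qquad 0\le i<n_x, \tag{6}$$
where $e$ is a coordinate vector of $\mathbb R^m$. Feedback preserves controllability, so their velocities at $s=0$ span $\mathbb R^{n_x}$. In particular, for a germ $g(x)$,
$$\partial_v(g\circ f_i)(x,0)\equiv0\ \text{ for all }i\quad\Longrightarrow\quad g\text{ is constant}. \tag{7}$$

**Lemma 9.** *Let $w(x)$ be a germ with $w(0)=1$, and let $\mathcal S$ be the space of germs of the form $a(x)+w(x)q(v)$. If $\mathcal S$ contains $\mathcal C$, and contains $V\circ f$ for every team value $V$, then $(f,\mathcal C)$ is linear-state.*

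*Proof.* Since $c^\circ\in\mathcal S$, we have $\pi^\circ=0$. The space $\mathcal S$ is closed under limits, as it is defined by $\partial_x(Q_v/w)=0$. Let
$$\mathcal W=\{g:\ g\circ f_i\in\mathcal S\text{ for all }i\}.$$
This space is invariant under composition with $\Phi$. It contains the constants and, by Lemma 8, the team values.

For $g\in\mathcal W$ we have $\partial_v(g\circ f_i)(x,0)=w(x)\,\partial_v(g\circ f_i)(0,0)$. So by (7), $Dg(0)=0$ implies that $g$ is constant. Therefore $\mathcal W$ consists of the affine functions of a subvector $y$ of some state coordinates.

Write $c=a_c+wq_c$ with $q_c(0)=0$. For $c$ near $c^\circ$, the one-stage team value is $a_c+w\operatorname{crit}(q_c)$, where $\operatorname{crit}$ denotes the critical value near $v=0$. By A2, $\operatorname{crit}(q_c)$ is not an affine function of $c$, whereas $a_c$ is linear in $c$. Hence $w\in\mathcal W$, and then $a_c\in\mathcal W$ for all $c$. Finally, $y\circ f=y\circ\Phi+wq(v)$ and $y\circ\Phi=\bar Ay$. This is (2). ∎

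### A. Proof of Lemma 4

Let $L=T-j$. By A1, $f$ is a submersion at the origin. So there is a trajectory $\bar z$ of horizon $T$, as near the origin as we wish, that has a fold at stage $L$. We take it so near that A2 and A3 hold at each $\bar z_k$, and that the linearization is reachable over any $n_x$ consecutive stages.

*Step 1: The values near the fold.* Normalize $|\xi|=1$. Choose $c^*\in\mathcal C$ with $c^*_u=0$ and $c^*_{uu}=I$ at $\bar z_L$, and add $\lambda c^*$ to every cost at stage $L$. For small $\lambda\ne0$, the matrix $F+\lambda I$ is invertible. Substitute
$$x=\bar x_L+\lambda^2\hat x,\qquad u=\bar u_{:,L}+\lambda s\xi+\lambda^2\nu,\qquad \nu\perp\xi.$$
After division by $\lambda^2$, the first-order conditions are analytic in $\lambda$ and read
$$\partial_x\mathcal N\,\hat x+F\nu+s\xi+\tfrac12s^2\,\partial_u^2\mathcal N(\xi,\xi)+O(\lambda)=0.$$
The Jacobian in $(s,\nu)$ is invertible at the origin, so the solution is analytic in $(\hat x,\lambda)$. At $\lambda=0$, multiplication by $\xi^\top$ gives $\ell\cdot\hat x+s+\kappa s^2/2=0$. Hence
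$$\kappa s=\sqrt{1-2\kappa\,\ell\cdot\hat x}-1.$$
Up to a constant, the value of player $n$ is $\lambda e_ns+O(\lambda^2)$.

Now multiply all costs of player $n$ at stages $k\ge L$ by $\eta\lambda^3\kappa/e_n$, where $\eta\ne0$. This leaves the policies unchanged. Put $\epsilon=\lambda^2$, $\ell_L=2\kappa\ell$ and $\varphi(s)=\sqrt{1-s}$. Then, up to constants,
$$\epsilon^{-2}V_{n,L}(\bar x_L+\epsilon\hat x)=\eta\big(\varphi(\ell_L\cdot\hat x)+O(\lambda)\big)\quad\text{for every }n. \tag{8}$$

*Step 2: A reference problem.* On the stages $k<L$ we construct a team problem that is stationary along $\bar z$ and has terminal value $V_L^0=0$. Denote its costs, $Q$ functions, values and policies by $c_k,Q_k^0,V_k^0,\pi_k^0$. At $\bar z_k$ set
$$H_k=\partial_u^2Q_k^0,\qquad B_k=f_u,\qquad K_k=D\pi_k^0,\qquad A_k=f_x+B_kK_k,$$
$$\ell_k=A_k^\top\ell_{k+1},\qquad \omega_k=H_k^{-1}B_k^\top\ell_{k+1}.$$
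Call stage $k$ *active* if $B_k^\top\ell_{k+1}\ne0$.

Working backward, choose $c_k$ so that $H_k$ and $A_k$ are invertible and, if the stage is active, no block of $\omega_k$ vanishes. The choice is made in the affine space of costs with $\nabla_uQ_k^0(\bar z_k)=0$. Each requirement holds outside the zeros of a nonzero polynomial on that space. For $H_k$ and $\omega_k$ this follows from A2. For $A_k$ it follows by adding a large multiple of the cost supplied by A3.

Every $\ell_k$ is nonzero, and reachability is unaffected by feedback. So any $n_x$ consecutive stages include an active one. Select an active stage $k_0$, then $r$ active stages with $k_0<k<\tau$, and $r$ active stages with $\tau\le k<L$. Attach parameters $t_k$ to these last two groups, and collect them in $t^-,t^+\in\mathbb R^r$. Put $t_k=0$ at all other stages. We work near $t^-=t^+=(1,2,\dots,r)$.

At each stage with a parameter, choose $\psi_{n,k}\in\mathbb R^m$ whose $n$th block is zero and which satisfies $\psi_{n,k}\cdot\omega_k=-1$. This is possible because $N\ge2$. At the other stages put $\psi_{n,k}=0$.

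*Step 3: A limiting game.* For $k<L$, give player $n$ the cost
$$c_k+\epsilon\big(c'_{n,k}(t)+\gamma_{n,k}\big).$$
The term $c'_{n,k}(t)\in\mathcal C$ is specified below, and $\gamma_{n,k}\in\mathcal C_n^{\rm b}$ is determined by stationarity. Substitute $x=\bar x_k+\epsilon\hat x$ and $u=\pi_k^0(x)+\epsilon\hat u$. Ignoring additive constants, define
$$\hat V_{n,k}=\epsilon^{-2}(V_{n,k}-V_k^0),\qquad \hat Q_{n,k}=\epsilon^{-2}(Q_{n,k}-V_k^0).$$
These operations do not affect the stage equilibria. The rescaled data extend analytically to $\lambda=0$. There, by (8), $\hat V_{n,L}=\eta\varphi(\ell_L\cdot\hat x)$ and
$$\hat Q_{n,k}=\tfrac12\hat u^\top H_k\hat u+D(c'_{n,k}+\gamma_{n,k})(\bar z_k)\begin{bmatrix}\hat x\\K_k\hat x+\hat u\end{bmatrix}+\hat V_{n,k+1}(A_k\hat x+B_k\hat u). \tag{9}$$

First take $\eta=\lambda=0$. Fix an $m$-dimensional subspace of $\mathcal C$ on which $c\mapsto c_u(\bar z_k)$ is bijective. Working backward, choose $c'_{n,k}(t)$ in it so that, with $\gamma=0$,
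$$\nabla_{\hat u}\hat Q_{n,k}(\hat x,0)=t_k\psi_{n,k}.$$
The $n$th block of this vector vanishes. So the game is stationary with $\gamma=0$, its policies are $\hat u=0$, its values are linear, and its stage Jacobians are the $H_k$. It follows that $\gamma$ is analytic in $(t,\eta,\lambda)$ for small $\eta,\lambda$.

The costs $c'_{n,k}$ are linear in $t$. For $k\ge\tau$ they depend only on $t^+$. For $k<\tau$ they depend only on $t^-$ and on the gradients of the linear functions $\hat V_{n,\tau}$. Restrict $t^+$ to an affine subspace through $(1,\dots,r)$, of codimension at most $Nn_x$, on which these gradients are constant. For fixed $\eta$ and $\lambda$, the free parts then have the form $\alpha^-(t^-)$ and $\alpha^+(t^+)$.

*Step 4: The mixed Hessian.* Let a dot denote $\partial_\eta$ of a rescaled quantity at $\eta=\lambda=0$. We claim that, up to constants,
$$\dot V_{n,k}=\varphi_k(\ell_k\cdot\hat x)+p_{n,k}\cdot\hat x,\qquad \varphi_L=\varphi,\qquad \varphi_k=\varphi_{k+1}+t_k\varphi_{k+1}'. \tag{10}$$
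Here $p_{n,k}$ is a linear function of $\dot\gamma$ whose coefficients do not depend on $t$.

The claim holds at $k=L$. If it holds at $k+1$, then differentiating the first-order conditions of (9) gives
$$\dot\pi_k=-\omega_k\,\varphi_{k+1}'(\ell_k\cdot\hat x)+\text{const}.$$
Also,
$$\dot V_{n,k}=D\dot\gamma_{n,k}(\bar z_k)\begin{bmatrix}\hat x\\K_k\hat x\end{bmatrix}+\dot V_{n,k+1}(A_k\hat x)+t_k\psi_{n,k}\cdot\dot\pi_k.$$
The choice of $\psi_{n,k}$ now gives (10) at $k$.

Stationarity at stage $k_0$ says that $B_{k_0}^\top\ell_{k_0+1}\,\varphi_{k_0+1}'(0)$ plus a fixed linear function of $\dot\gamma$ vanishes. Let $\gamma^-$ collect the $\gamma_{n,k}$ with $k<\tau$. The remaining $\gamma_{n,k}$ do not depend on $t^-$. Since $k_0$ is active, there is therefore a linear functional $\chi$ with
$$\chi(\dot\gamma^-)=\varphi_{k_0+1}'(0)+(\text{a function of }t^+).$$

For $i\ge1$,
$$\varphi^{(i)}(0)=-\frac1{2\sqrt\pi}\int_0^\infty\mu^{i-3/2}e^{-\mu}\,d\mu.$$
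Consequently,
$$\varphi_{k_0+1}'(0)=-\frac1{2\sqrt\pi}\int_0^\infty\prod_k(1+t_k\mu)\;\mu^{-1/2}e^{-\mu}\,d\mu.$$
At $t^-=t^+=(1,\dots,r)$, the mixed Hessian of this function is the negative of a Gram matrix of the polynomials $\mu\prod_{l\ne i}(1+l\mu)$, $1\le i\le r$. They are linearly independent, as evaluation at $\mu=-1/l$ shows. So this Hessian has rank $r$. Its restriction $\Xi$ to the allowed directions of $t^+$ has rank at least $r-Nn_x$.

Along our family, $G$ equals $\epsilon\gamma^-$ plus a function of $t^-$. The mixed Hessian of $\chi G$ in $(t^-,t^+)$ is therefore
$$\epsilon\big(\eta\,\Xi+O(\eta^2)+O(\lambda)\big).$$
Choose $\eta\ne0$ small, and then $\lambda\ne0$ much smaller. We obtain a stationary game with costs in $\mathcal C$ at which this matrix has rank at least $r-Nn_x$. Since $\alpha^-$ depends only on $t^-$ and $\alpha^+$ only on $t^+$, the matrix in Lemma 2 has at least that rank. ∎

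### B. Proof of Lemma 5

At each point near the origin, apply Lemma 7 to $\mathcal C$ with $(g_c,H_c)=(c_u,c_{uu})$ and $\Theta_c(\xi)=\xi\cdot\partial_{x^i}c_u$. Hypothesis (i) is $(\mathrm I_0)$ with the cost $c$ given to all players. For (ii), give $c$ to player $n$ and zero to the others. Then $\mathcal N=0$ and $F=0$, so $(\mathrm I_0)$ gives $\partial_{x^i}c_{u_n}=0$. We obtain analytic vectors $\Gamma_i$ and block diagonal matrices $M_i$ such that
$$\partial_{x^i}c_u=c_{uu}\Gamma_i+M_ic_u\qquad\text{for all }c\in\mathcal C.$$
Equivalently,
$$\nabla_u\big(c_{x^i}-\Gamma_i\cdot c_u\big)=S_ic_u,\qquad S_i=M_i-(\partial_u\Gamma_i)^\top. \tag{11}$$

The right side is a gradient, so its $u$-Jacobian is symmetric. Costs with $c_u=0$ at the point show that $S_iH$ is symmetric for every symmetric $H$. Thus $S_i=\mu_iI$. Costs with $c_{uu}=0$ then show that $g(\nabla_u\mu_i)^\top$ is symmetric for every $g$. Since $m\ge2$, $\mu_i$ depends only on $x$. It also follows that $\partial_u\Gamma_i$ is block diagonal.

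For small $x$, solve
$$\frac{du}{dt}=-\sum_ix^i\,\Gamma_i(tx,u),\qquad u(0)=v,\qquad 0\le t\le1.$$
The equations for different players are decoupled, so $v\mapsto u(1)$ defines a change of inputs. By (11), the vector $\nabla_v[c(tx,u(t))]$ satisfies a linear differential equation with scalar coefficient $\sum_ix^i\mu_i(tx)$. Hence, in the new inputs,
$$c_v(x,v)=w(x)\,c_v(0,v),\qquad w(x)=\exp\int_0^1\sum_ix^i\mu_i(tx)\,dt.$$
So $\mathcal C\subset\mathcal S$, in the notation of Lemma 9.

Let $V$ be a team value. At any point near the origin, choose $c$ so that $Q=c+V\circ f$ has $Q_v=0$ and $Q_{vv}=0$. Condition $(\mathrm I_j)$ gives $Q_{vx}=0$, so $\partial_x(Q_v/w)=0$ at that point. The cost $c$ satisfies this last equation, and hence so does $V\circ f$. Thus $V\circ f\in\mathcal S$, and Lemma 9 applies. ∎

### C. Proof of Lemma 6

In this proof, "quadratic" means polynomial of degree at most two.

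*Step 1: The costs are quadratic in suitable inputs.* Apply Lemma 7 with $\Theta_c(\xi)=D_u^3c(\xi,\xi,\xi)$. Hypothesis (i) follows from $(\mathrm{II}_0)$. For (ii), give $c$ to player $n$ alone. Then $(\mathrm{II}_0)$ gives $\xi_n\cdot\nabla_{\xi_n}\Theta_c=0$, so $\Theta_c$ is independent of $\xi_n$.

In this step, subscripts on $c$ denote derivatives in single input coordinates, and $p$ is summed. After rescaling $\Gamma$, the conclusion is
$$c_{jkl}=\Gamma^p_{jk}c_{pl}+\Gamma^p_{kl}c_{pj}+\Gamma^p_{lj}c_{pk}+M^p_{jkl}c_p. \tag{12}$$
Each coefficient vanishes unless all of its indices lie in one block. Let $j,k,l$ lie in block $n$, and let $i$ lie outside it. Then (12) includes
$$c_{ijk}=\Gamma^p_{jk}c_{ip}. \tag{13}$$

At a given point, take $c$ with $c_u=0$ and $c_{uu}=aa^\top$, where $a$ is supported in block $n$. By (13), $c_{ijk}=0$ there. Differentiating (13) in $u^l$ gives $c_{ijkl}=0$. Differentiating (12) in $u^i$ then gives $(a\cdot\xi)(a\cdot\partial_i\Gamma(\xi))=0$. So $\Gamma_n$ depends only on $x$ and $u_n$.

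By (13), each $c_i$, viewed as a function of $u_n$, solves the system $h_{jk}=\Gamma^p_{jk}h_p$. A solution is determined by its value and gradient at one point. By A2, we can choose $m_n$ costs whose derivatives $c_i$, with the other players' inputs set to zero, form input coordinates $v_n(x,u_n)$. Every solution is then affine in $v_n$.

Make this change for each player. In the new inputs $c_{ijk}=0$ for all $c$, so (13) and A2 give $\Gamma=0$. Differentiating (12) in the coordinate $i$ now gives
$$0=(\partial_iM^p_{jkl})\,c_p+M^p_{jkl}\,c_{pi}.$$
By A2, $M=0$. Thus every cost is quadratic in $v$. Shift $v$ by a function of $x$ so that $\pi^\circ=0$.

For any value tuple and any point near the origin, choose costs that make $\mathcal N=0$ and $F=0$. Condition $(\mathrm{II})$ at the corresponding depth gives
$$\sum_nD_v^3(V_n\circ f)(\xi_n,\xi,\xi)=0\quad\text{for all }\xi.$$
So $V_n\circ f$ is quadratic in $v_n$, and for a team value $V\circ f$ is quadratic in $v$. By Lemma 8, both statements hold with $f_i$ in place of $f$.

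*Step 2: The Hessians can be made constant.* Fix a team value $V$. For $c\in\mathcal C^N$, write
$$Q_n=c_n+V\circ f=a_n(x)+\beta_n(x)\cdot v+\tfrac12v^\top H_n(x)v.$$
Where $F(x)$ is invertible, substitute $v=-F(x)^{-1}\mathcal N(x,0)$ into this polynomial and call the result $W_n(x)$. It is rational in $c$.

For $c$ in a nonempty open set, $(W_n)_n$ is a value tuple. By Step 1, $W_n$ then has zero third derivative along each curve (6) with $e$ in block $n$. After clearing denominators, this identity holds for all $c\in\mathcal C^N$, on a fixed neighborhood of the origin.

We claim that, at every $x'$ near the origin,
$$F=F^\top\ \text{ and }\ F\xi=0\quad\Longrightarrow\quad\xi^\top(\partial_xF)\xi=0. \tag{14}$$
By density, using the parametrization in Lemma 3, we may assume that $|\xi|=1$, that $F$ has rank $m-1$, that $\xi\cdot\mathcal N(x',0)\ne0$, and that $\xi^\top H_n\xi\ne0$ for every $n$. If (14) fails, then $\varrho=\xi^\top(dF/ds)\xi$ is nonzero at $s=0$ along one of the curves (6). Along that curve $F^{-1}=\xi\xi^\top/(\varrho s)+O(1)$, and so
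$$W_n=\frac{(\xi\cdot\mathcal N(x',0))^2\;\xi^\top H_n\xi}{2\varrho^2s^2}+O(1/s)\quad\text{for every }n.$$
This is unbounded as $s\to0$, which contradicts the vanishing of the third derivative. So (14) holds.

Take $V=0$, and apply Lemma 7 to $\Theta_c(\xi)=\xi^\top(\partial_{x^i}H_c)\xi$. Both hypotheses follow from (14) as before. Moreover $M=0$, since (14) places no condition on gradients. Therefore
$$\partial_{x^i}H_c=H_c\Gamma_i+\Gamma_i^\top H_c$$
for block diagonal matrices $\Gamma_i(x)$ that do not depend on $c$. Integration along rays gives $H_c(x)=E(x)^\top H_c(0)E(x)$, with $E$ analytic, invertible and block diagonal.

Replace $v$ by $E(x)v$. All costs now have constant input Hessians. The conclusions of Step 1 are preserved, and hence so is (14). For a team value $V$, choose $c$ to cancel the Hessian of $V\circ f$ at $x'$. Then (14) shows that this Hessian has zero derivative at $x'$, so it too is constant.

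Let $\mathcal P$ be the space of germs
$$Q=a_Q(x)+\beta_Q(x)\cdot v+\tfrac12v^\top H_Qv,\qquad H_Q\text{ constant}.$$
Using Lemma 8, we have shown that $\mathcal C\subset\mathcal P$ and that $V\circ f_i\in\mathcal P$ for all team values $V$ and all $i$. Note that $\beta_{c^\circ}=0$.

*Step 3: Certain coefficients evolve linearly.* For invertible $H_Q$, put
$$\operatorname{val}Q=a_Q-\tfrac12\beta_Q^\top H_Q^{-1}\beta_Q.$$
Let $\mathcal M$ be the set of germs that satisfy every polynomial relation among Taylor coefficients that holds for all team values. It is closed under limits and scalar multiples. For $V\in\mathcal M$ we have $V\circ f_i\in\mathcal P$, because this is a set of linear relations. Put $\mathcal Q_V=\mathcal C+\mathbb R\,(V\circ f)$.

If $V\in\mathcal M$ and $Q\in\mathcal Q_V$ has an invertible Hessian, then $\operatorname{val}Q\in\mathcal M$. Indeed, substitute $\operatorname{val}(c+V\circ f)$ into a defining relation and clear denominators. When $V$ is a team value, the resulting polynomial vanishes for an open set of $c$, and hence for all $c$. For each $c$ it is therefore itself a defining relation in $V$.

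It follows that
$$V\in\mathcal M,\quad Q\in\mathcal Q_V,\quad H_Q\xi=0\quad\Longrightarrow\quad(\xi\cdot\beta_Q)^2\in\mathcal M. \tag{15}$$
To see this, take $|\xi|=1$ and a cost $c^*$ with Hessian $I$. If $\xi$ spans the kernel of $H_Q$, then $-2\lambda\operatorname{val}(Q+\lambda c^*)\to(\xi\cdot\beta_Q)^2$ as $\lambda\to0$. In general, first add a small multiple of a cost with Hessian $I-\xi\xi^\top$, and then pass to the limit.

Define
$$\mathcal L=\{g:\ \partial_v(g\circ f_i)\text{ is constant for every }i\}.$$
This space contains the constants and is invariant under composition with $\Phi$. By (7), its elements with $Dg(0)=0$ are constant. So $\mathcal L$ consists of the affine functions of a subvector $y$ of some state coordinates, and
$$y^+=\bar Ay+\bar Bv. \tag{16}$$

Call $\mathcal G=\operatorname{span}(g,\rho g)$ a *pencil* if $g(0)\ne0$, the germ $\rho$ is not constant, and $h^2\in\mathcal M$ for every $h\in\mathcal G$. We show that **every pencil lies in $\mathcal L$**.

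We need a divisibility fact. Let $\zeta\not\equiv0$ and $\rho$ be germs such that $\rho\circ f_i$ depends on $v$, and suppose that $(\zeta\rho^p)\circ f_i\in\mathcal P$ for $0\le p\le q$, where $q\ge1$. For generic fixed $x$, write $\rho\circ f_i=r_2/r_1$ with coprime polynomials in $v$, not both constant. Then $r_1^q$ divides $\zeta\circ f_i$. Thus
$$(\zeta\rho^p)\circ f_i=S\,r_1^{\,q-p}r_2^{\,p}$$
for a nonzero polynomial $S$. All of these have degree at most two. So $q\le2$, and if $q=2$ then $S$ is constant in $v$ and $r_1,r_2$ are affine.

Let $\mathcal G$ be a pencil. The germs $g^2\rho^p$, $0\le p\le2$, lie in the span of $\mathcal M$. There are two cases.

- Suppose $\rho\circ f$ depends on $v$. The divisibility fact with $q=2$ shows that $h\circ f$ is affine in $v$ for every $h\in\mathcal G$. Its slope $b$ is constant, because $2bb^\top$ is the Hessian of $h^2\circ f\in\mathcal P$.
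- Suppose $\rho\circ f=\rho\circ\Phi$. Both $g^2\circ f$ and $(\rho\circ\Phi)(g^2\circ f)$ have constant Hessians, and $\rho\circ\Phi$ is not constant. So these Hessians vanish. Hence $h^2\circ f=(h\circ\Phi)^2(1+\nu(x)\cdot v)$ for all $h\in\mathcal G$, with a common $\nu$. By (15), $\nu_l^2(h\circ\Phi)^4\in\mathcal M$ for every component $\nu_l$. The span of these germs contains $\nu_l^2\cdot\big((g^4\rho^p)\circ\Phi\big)$ for $0\le p\le4$. By (7), some $\rho\circ\Phi\circ f_i$ depends on $v$. The divisibility fact with $q=4$ therefore forces $\nu=0$.

In both cases, each $h\in\mathcal G$ satisfies $h\circ f=h\circ\Phi+b\cdot v$ with $b$ constant. Put $\vartheta=b^\top H_{c^\circ}^{-1}b$. For $\mu\notin\{0,-\vartheta\}$, direct calculation gives
$$\frac{2(\mu+\vartheta)}{\mu}\operatorname{val}\big(\mu c^\circ+\tfrac12h^2\circ f\big)=2(\mu+\vartheta)\,a_{c^\circ}+(h\circ\Phi)^2.$$
Letting $\mu\to-\vartheta$ shows that $(h\circ\Phi)^2\in\mathcal M$. So $\mathcal G\circ\Phi$ is again a pencil, and induction gives $\mathcal G\subset\mathcal L$.

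*Step 4: The normal form.* For a team value $V$ and $\xi\ne0$, let
$$\mathcal L_{V,\xi}=\{\xi\cdot\beta_Q:\ Q\in\mathcal Q_V,\ H_Q\xi=0\}.$$
By A2, there are $m$ costs with zero Hessian whose vectors $\beta$ form the columns of a matrix $\Omega(x)$ with $\Omega(0)=I$. The entries of $\xi^\top\Omega$ lie in $\mathcal L_{V,\xi}$, so this linear space contains a germ that is nonzero at the origin. By (15) and Step 3, it is either one-dimensional or contained in $\mathcal L$.

If all entries of $\Omega$ lie in $\mathcal L$, then every $\mathcal L_{V,\xi}$ lies in $\mathcal K:=\mathcal L$. Otherwise, $\mathcal L_{0,\xi}$ is one-dimensional for all $\xi$ outside a proper subspace. Each such $\xi$ is a left eigenvector of every $\Omega(x)$. Hence $\Omega=\omega(x)I$ with $\omega\notin\mathcal L$, and every $\mathcal L_{V,\xi}$ equals $\mathcal K:=\mathbb R\omega$.

Let $\Lambda$ be a linear functional on germs that vanishes on $\mathcal K$. Apply Lemma 7(i) on $\mathcal Q_V$, with $g_Q=\beta_Q(0)$, to $\Theta_Q(\xi)=\Lambda(\xi\cdot\beta_Q)$. This vanishes whenever $H_Q\xi=0$, regardless of $g_Q$. So $\Lambda(\beta_Q)=H_Q\Gamma$ for a fixed vector $\Gamma$. Taking $Q=c^\circ$ gives $\Gamma=0$. Thus every entry of $\beta_Q$ lies in $\mathcal K$, for every team value $V$ and every $Q\in\mathcal Q_V$.

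If $\mathcal K=\mathbb R\omega$, then every such $Q$ has the form $a(x)+\omega^2q(v/\omega)$. Lemma 9, with inputs $v/\omega$ and $w=\omega^2$, shows that $(f,\mathcal C)$ is linear-state.

If $\mathcal K=\mathcal L$, let
$$\mathcal W=\{g:\ \partial_v(g\circ f_i)\text{ is affine in }(y,v)\text{ for every }i\}.$$
This space is invariant under composition with $\Phi$. It contains the team values by Lemma 8, and the quadratics in $y$ by (16). For $c$ near $c^\circ$, the germ $a_c$ differs from the team value $\operatorname{val}c$ by a quadratic in $y$. Hence $a_c\in\mathcal W$ for all $c\in\mathcal C$.

Suppose $g\in\mathcal W$ has zero Taylor polynomial of degree two. Then each $\partial_v(g\circ f_i)$ is affine in $(y,v)$ and has zero value and derivative at the origin. So it vanishes, and (7) gives $g=0$. Thus $\mathcal W$ is finite-dimensional.

Let $\Delta$ be a basis of $\mathcal W$. Then $\Delta\circ\Phi=\bar D\Delta$, and $\Delta\circ f-\Delta\circ\Phi$ is quadratic in $(y,v)$. Likewise $a_c=M_c\Delta$, and $c-a_c$ is quadratic in $(y,v)$. Together with (16), this is (3). ∎

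### D. Proof of Corollary 1

Let $\mathcal C$ consist of the polynomials in $(x,u)$ of degree at most two. It satisfies A2. By controllability, $A+BK$ is invertible for some $K$, so $c^\circ=|u-Kx|^2$ satisfies A3. The product of a state coordinate and an input coordinate shows that $(\mathrm I_0)$ fails.

Suppose $(\mathrm{II}_j)$ held for all $j$. The proof of Lemma 6 could then be carried out with $v=u-Kx$, since the costs are already quadratic in $v$ with constant Hessians. The space $\mathcal L_{0,\xi}$ consists of all affine functions of $x$. Its dimension is at least two, so it lies in $\mathcal L$. Since $\dim\mathcal L\le n_x+1$, we can take $y=x$. By (16) and analyticity, $f$ would be affine, contrary to assumption.

So Lemmas 3 and 4 give a stationary game with costs in $\mathcal C$ at which the mixed Hessian has the required rank. Add $\mu b_n$ to each cost of player $n$, keep the free parts fixed, and solve again for the bound parts. The map $G$ is rational in $\mu$, so the rank bound persists for small $\mu>0$. Dividing all costs by $\mu$ gives a stationary game in the family of the corollary with the same rank bound. The proof of Lemma 2 applies to this family without change. ∎
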